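# How Many Paths Carry Social Influence? Tight Worst-Case Bounds on the Multipath Effect

Claude

*Autonomous unpublished manuscript*

***Abstract*—The probability that one user influences another is often estimated from a family of propagation paths or from a directed acyclic subgraph (DAG). We determine the worst-case limits of both methods for independent cascades on $n$ nodes with arbitrary edge weights. For every fixed additive error, the number of paths needed in the worst case is $\exp\big((\sqrt{\zeta(3)}+o(1))\,n/\sqrt{\ln n}\big)$, where $\zeta(3)$ is Apéry's constant. Among networks whose influence probability is at least a fixed constant, the smallest possible probability of the best path is the reciprocal of this expression. For the best DAG it is $\exp(-\Theta(n/\ln n))$. The matching examples have symmetric friendships and influence probability tending to one.**

***Index Terms*—Independent cascade, multipath effect, network reliability, lower bound, DNF sparsification.**

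## I. Introduction

A system that recommends friends in order to increase a user's influence must estimate how likely that user is to reach each other user. Influence can travel along exponentially many overlapping paths. Zheng and Wu [1] call this the *multipath effect*. For each target, their algorithm selects the most probable paths, forms a DAG from them, and evaluates the DAG in topological order. A mean-field calculation, which they describe as coarse, suggests that a few paths suffice.

Two questions follow. How many paths are needed without the mean-field assumptions, if the paths are chosen as well as possible? And how much is lost by passing to a DAG, if the DAG is chosen as well as possible?

An example indicates the scale of the first answer. Place $n$ users on a line, and let users $i$ and $j$ influence each other with probability $e^{-\delta|i-j|}$. Every path between the two ends has probability at most $e^{-\delta(n-1)}$. For small $\delta$, a given interior gap is left uncrossed with probability roughly

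$$\prod_{r\ge1}(1-e^{-\delta r})^r=e^{-(1+o(1))\zeta(3)/\delta^2}.$$

So the cascade should cross the whole line when $\delta$ is slightly below $\sqrt{\zeta(3)/\ln n}$. We prove that it does. Our main result is that no network is asymptotically worse in the exponent, even by a constant factor.

Write

$$D_n=n\sqrt{\zeta(3)/\ln n}.$$

The contributions are the following.

- For every fixed additive error, $e^{(1+o(1))D_n}$ paths suffice in every $n$-node network, and some symmetric networks need $e^{(1-o(1))D_n}$.
- If the influence probability is at least a fixed constant, some single path has probability at least $e^{-(1+o(1))D_n}$. The constant in the exponent is optimal.
- Under the same assumption, some DAG retains probability at least $2^{-(1+o(1))n/\log_2 n}$. There are symmetric networks with influence probability $1-o(1)$ in which every DAG retains only $e^{-\Omega(n/\ln n)}$.

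These are asymptotic worst-case statements. They limit the guarantees available to the method of [1], and do not conflict with its experiments.

Section II reviews earlier work, and Section III gives the definitions. Sections IV and V prove the lower and upper bounds for paths. Section VI treats DAGs, and Section VII concludes.

## II. Related Work

**Paths and DAGs.** Influence maximization under independent cascades was formulated in [2]. Spread has been estimated through maximum influence paths [3], local DAGs in the linear threshold model [4], acyclic subnetworks [5], and top paths [1]. Path-based lower bounds are also classical in network reliability [6]. Randomized approximation schemes for two-terminal reliability are now known for DAGs [7] and for general graphs [8]. They estimate the probability itself, and do not bound how much of it a family of paths or one DAG can carry.

**DNF Sparsification.** Reachability is a monotone DNF whose terms are paths. The closest general result is due to Lovett, Wu, and Zhang [9]. Under the uniform distribution, a width-$k$ DNF is approximated within any fixed error by $2^{O(k)}$ of its terms. This gives $2^{O(n)}$ paths when all edge weights are $1/2$. We know of no earlier subexponential bound for general networks. Section V-D takes from [9] the idea of studying the first satisfied term and combining a counting bound with hypercontractivity.

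**One-Dimensional Random Graphs.** Wilsher, Dettmann, and Ganesh [10] studied uncrossed gaps as an obstacle to connectivity on a line. Our line network is a lattice version of their model with exponential decay.

## III. Preliminaries and Problem Formulation

### A. Independent Cascade

A network is a directed graph $G=(V,E)$ on $n$ nodes, without loops or parallel edges. It has weights $w_e\in[0,1]$, a seed $s$, and a target $t\ne s$. It is *symmetric* if $w_{uv}=w_{vu}$ for all $u,v$.

We use the live-edge form of the model [2]. Each edge $e$ is independently *live* with probability $w_e$, and is otherwise *dead*. The *influence probability* is $p=\Pr[s\leadsto t]$, the probability of a live $s$–$t$ path. Paths are simple, and a set $T$ of edges has weight $w(T)=\prod_{e\in T}w_e$.

The *capacity* of an edge is $c_e=-\ln(1-w_e)$. Edges of total capacity $C$ are all dead with probability $e^{-C}$. Define

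$$h(x)=-\ln(1-e^{-x})=\sum_{j\ge1}\frac{e^{-jx}}{j}.$$

This function is decreasing and is its own inverse, and $c_e=h(\ln(1/w_e))$. Moreover, $\int_0^\infty h(x)\,dx=\zeta(2)$ and $\int_0^\infty xh(x)\,dx=\zeta(3)$.

To *round* a network, delete the edges of weight below $n^{-3}$, and lower the weights above $1-n^{-3}$ to that value. Rounding changes the probability of any event by at most $1/n$.

### B. Problem Formulation

***Definition 1:*** For a family $\mathcal P$ of $s$–$t$ paths, $p(\mathcal P)$ is the probability that one of them is live. For $\varepsilon\in(0,1)$, $\theta_\varepsilon(n)$ is the least $\theta$ such that every $n$-node network has a family of at most $\theta$ paths with $p(\mathcal P)\ge p-\varepsilon$.

A DAG assembled from some paths may contain many other paths, so DAGs need their own measure.

***Definition 2:*** $p_{\rm path}$ is the largest weight of an $s$–$t$ path. $p_{\rm DAG}$ is the largest influence probability of an acyclic subgraph of $G$.

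Throughout, $n\to\infty$ while the parameters $\varepsilon$, $\eta$, and $p_0$ stay fixed. All estimates are uniform over networks.

## IV. A Network That Needs Many Paths

***Theorem 1:*** Fix $\eta\in(0,1)$ and put $\delta=(1-\eta)\sqrt{\zeta(3)/\ln n}$. On the nodes $1,\dots,n$, let $w_{ij}=e^{-\delta|i-j|}$, $s=1$, and $t=n$. Then $p=1-o(1)$ and $p_{\rm path}\le e^{-\delta(n-1)}$.

*Proof:* The second claim is the triangle inequality. For the first, put $k=\lceil1/\delta\rceil$, so that $k^2=\Theta(\ln n)$. Edges inside a window of $k$ consecutive nodes have weight at least $1/e$. Divide the line into blocks of between $R=\lceil k^{1.1}\rceil$ and $2R$ consecutive nodes. Two properties hold with probability $1-o(1)$.

1. The first and last blocks are each strongly connected by live edges. Indeed, consecutive nodes are joined in each direction by $k-2$ edge-disjoint two-edge paths of weight at least $e^{-2}$. The failure probability is at most $8R(1-e^{-2})^{k-2}$.
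2. No interval $I$ of at most $k^{1.5}$ nodes has a subset $S$ such that the edges from $S$ to $I\setminus S$ are all dead and have capacity at least $(1+\eta)\ln n$. The union bound gives $nk^{1.5}2^{k^{1.5}}n^{-1-\eta}=o(1)$.

Suppose both hold and $t$ is not reached. Let $S$ be the reached set, so all edges leaving $S$ are dead. Call a block *full* if fewer than $k^{0.9}$ of its nodes lie outside $S$, *empty* if fewer than $k^{0.9}$ lie in $S$, and *mixed* otherwise. By Property 1, the first block is full and the last is empty.

A mixed block is covered by at most $3k^{0.1}$ of its windows. One of them has at least $k^{0.8}/3$ nodes in $S$, and one has that many outside $S$. Sliding between the two gives a window with that many nodes of both kinds. Hence the edges leaving $S$ inside the block have capacity $\Omega(k^{1.8})$. Property 2 therefore rules out $\lceil k^{0.3}\rceil$ consecutive mixed blocks.

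It follows that some interval of $O(k^{1.4})$ nodes starts with a full block and ends with an empty one. For each $r\le R$, at least $r-2k^{0.9}$ residue classes modulo $r$ meet $S$ in the full block and its complement in the empty block. Each such class contains an edge $(i,i+r)$ leaving $S$ within the interval. These edges have total capacity at least

$$\sum_{r\le R}(r-2k^{0.9})h(\delta r)=(1+o(1))\frac{\zeta(3)}{\delta^2}>(1+\eta)\ln n .$$

This contradicts Property 2. ■

## V. A Matching Upper Bound for Every Network

### A. Greedy Path Selection

Algorithm 1 selects paths by marginal gain. It serves as an existence argument, and we make no claim about its running time.

> **Algorithm 1** Greedy Path Selection
>
> **Input:** A network and an error $\varepsilon$.
> **Output:** A family $\mathcal P$ of paths.
>
> 1. Round the network and set $\mathcal P=\emptyset$.
> 2. While $p-p(\mathcal P)\ge\varepsilon/2$ in the rounded network, add a path $\pi$ that maximizes $p(\mathcal P\cup\{\pi\})$.
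> 3. Return $\mathcal P$.

For large $n$, the output has error at most $\varepsilon$ in the original network. To bound its size, we first show that a reached target almost always has a live path that is short in a suitable metric. We then show that some short path has a large marginal gain.

Work in the rounded network. Fix $\eta\in(0,1)$ and choose the following constants in order:

- $B=8/\eta$;
- $\kappa\in(0,1)$ with $\kappa^2(2+5\ln(B/\kappa))\le\eta/2$;
- $c^*=2h(\kappa/B)$;
- an integer $A\ge2$ with $A\eta/2\ge2/h(c^*)+1$, and $\tau=1/(2A)$.

Also put

$$D=(1+\eta)^2D_n,\qquad Y=\lceil\ln^2n\rceil,\qquad L=B\ln(4Y^7)=\Theta(\ln\ln n).$$

An edge is *rare* if $w_e<Y^{-7}$, *heavy* if $c_e\ge c^*$, and *medium* otherwise. We build a multigraph $H$ whose edges, called *arcs*, are independently live and have lengths $\ell$.

- A rare edge becomes one *rare arc* of the same weight and of length 1.
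- A heavy edge becomes one *slow arc* of the same weight.
- A medium edge becomes a *fast arc* of weight $\tau w_e$ and length $\ln(1/w_e)$, together with a parallel *slow arc* of weight $(1-\tau)w_e/(1-\tau w_e)$.

Declare an edge live when one of its arcs is live. This reproduces the distribution of $G$, and the capacities of the arcs of $e$ sum to $c_e$. Each arc of $e$ has weight in $[\tau w_e,w_e]$.

For any arc $a$, put $\hat w_a=1-\sqrt{1-w_a}\in[w_a/2,w_a]$. A slow arc $a$ has length $B\ln(1/\hat w_a)=Bh(c_a/2)$. All lengths lie in $(0,L]$. Finally, multiply each length by a factor in $[1-1/n,1]$, so that distinct sets of arcs have distinct total lengths.

Let $\omega$ be the set of live arcs and $d(v)$ the distance from $s$ to $v$ in $\omega$. Let $\gamma$ be the shortest live $s$–$t$ path, taken to be empty if there is none.

### B. Live Distances Are Short

The constant $\zeta(3)$ comes from a deterministic lemma. Its proof touches a function with a parabola, a standard device for maximum principles.

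***Lemma 1:*** For reals $y_1,\dots,y_m$, define $\phi_r(x)=\frac r2\sum_i e^{-r|x-y_i|}$. Suppose $\phi_1(x_0)\le\rho$, where $\rho\ge1$, and put $\rho'=(1+2/L^2)\rho$. Then there is a point $x$ with $|x-x_0|\le L$ such that no $y_i$ is within $1/(6\rho')$ of $x$, and

$$\sum_{i,j:\;y_i<x<y_j}h\big(\alpha(y_j-y_i)\big)\le\zeta(3)\,(\rho'/\alpha)^2\qquad\text{for all }\alpha\ge1. \tag{1}$$

*Proof:* Let $x$ minimize $\phi_1(z)+\rho(z-x_0)^2/L^2$ over $z\in\mathbb R$. Comparison with $z=x_0$ gives $|x-x_0|\le L$ and $\phi_1(x)\le\rho$.

The density $\psi_r(z)=\frac r2e^{-r|z|}$ has mean zero and variance $2/r^2$. Averaging the minimality of $x$ against it gives

$$(\psi_r*\phi_1)(x)\ge\phi_1(x)-\frac{2\rho}{r^2L^2}.$$

The Fourier transform of $\psi_r$ at frequency $u$ is $r^2/(r^2+u^2)$, which yields $\psi_r=r^2\psi_1-(r^2-1)\,\psi_r*\psi_1$. Thus, for all $r\ge1$ simultaneously,

$$\phi_r(x)=r^2\phi_1(x)-(r^2-1)(\psi_r*\phi_1)(x)\le\rho'.$$

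Take $r=6\rho'$. A point $y_i$ within $1/r$ of $x$ would give $\phi_r(x)\ge3\rho'/e>\rho'$, so there is none.

For $r\ge1$, the arithmetic-geometric mean inequality gives

$$\sum_{y_i<x<y_j}e^{-r(y_j-y_i)}=\Big(\sum_{y_i<x}e^{-r(x-y_i)}\Big)\Big(\sum_{y_j>x}e^{-r(y_j-x)}\Big)\le(\rho'/r)^2 .$$

Set $r=l\alpha$, divide by $l$, and sum over the integers $l\ge1$ to obtain (1). ■

***Lemma 2:*** With probability $1-o(1)$, every finite $d(v)$ is at most $D$.

*Proof:* Let $Z$ be the largest finite distance, and put $\lambda=(\ln n)/(1+\eta)$. An arc $a$ from $u$ to $v$ is *pending* at time $x\ge0$ if

$$d(u)\le x<\min\{d(v),\,d(u)+\ell(a)\}.$$

Let $C(x)$ be the total capacity of the pending arcs.

*Step 1: the pending capacity is seldom small.* Condition on the set of nodes with $d\le x$ and on their distances. As in Dijkstra's algorithm, this event depends only on arcs $a$ whose tail $u$ satisfies $d(u)+\ell(a)\le x$. It determines which arcs are pending, and leaves their states independent with the original weights. With conditional probability $e^{-C(x)}$ they are all dead, and then $Z\le x$.

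If $x<Z$, some distance lies in $(x-L,x]$, and the conditioning determines whether this is so. Hence

$$\Pr[x<Z,\ C(x)\le\lambda]\le e^\lambda\Pr[x-L<Z\le x].$$

Integrating over $x$, the set $\Lambda=\{x\in[0,Z):C(x)\le\lambda\}$ has expected measure at most $Le^\lambda$.

*Step 2: late edges have little capacity.* Call an edge $uv$ *late* if $d(u)<\infty$ and $d(v)>d(u)+\ell(a)$ for one of its arcs $a$. Let $\mathcal E_a$ be the event that these inequalities hold in $\omega\setminus\{a\}$. It is independent of the state of $a$.

If $\mathcal E_a$ holds and $a$ is live, then $a$ is the last arc of the shortest path to $v$. Therefore $\sum_aw_a\Pr[\mathcal E_a]\le n$.

If $a$ makes its edge $e$ late, then $a$ is dead and $\mathcal E_a$ holds. For a rare or heavy edge, $c_e(1-w_a)\le w_a$. For a medium edge, $c_e\le e^{c^*}w_e\le e^{c^*}w_a/\tau$. So the late edges have expected total capacity $O(n)$.

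*Step 3: a long cascade has many times of small pending capacity.* By Markov's inequality, with probability $1-o(1)$ the set $\Lambda$ has measure at most $L^2e^\lambda$ and the late edges have capacity at most $nL$. Assume both, and suppose $Z>D$.

Let the $y_i$ be the finite distances, and put $\rho=(1+\eta)n/D$. Then $\zeta(3)\rho^2=(1+\eta)^{-2}\ln n$. Consider the points $x_0\in[2L,D-2L]$ such that

- $\phi_1(x_0)\le\rho$, and
- the late edges $uv$ with $|d(u)-x_0|\le3L$ have capacity at most $(\ln n)^{2/3}$.

Since $\int\phi_1\le n$, the first condition fails on measure at most $D/(1+\eta)$. The second fails on measure at most $6nL^2/(\ln n)^{2/3}=o(D)$. We can therefore choose $\Omega(D/L)$ such points more than $4L$ apart.

For each of them, take $x$ from Lemma 1, and let $z$ be within $1/(6\rho')$ of $x$. An arc pending at $z$ belongs to an edge $e=uv$ with $d(u)<x<d(v)$ and $|d(u)-x_0|\le3L$. Late edges thus contribute at most $(\ln n)^{2/3}$ to $C(z)$. If $e$ is not late, then $\Delta=d(v)-d(u)$ is at most the length of each of its arcs. There are two cases.

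- If $e$ is rare or medium, then $\Delta\le\ln(1/w_e)$, so $c_e\le h(\Delta)$.
- If $e$ is heavy, then $\Delta\le Bh(c_e/2)\le\kappa$. Concavity of $1-e^{-y}$ gives $h(\Delta/B)\le h(\Delta/\kappa)+\ln(B/\kappa)$. Also $h(\Delta/\kappa)\ge h(1)>0.4$. Hence $c_e\le2h(\Delta/B)\le(2+5\ln(B/\kappa))\,h(\Delta/\kappa)$.

Applying (1) with $\alpha=1$ and $\alpha=1/\kappa$ gives, for large $n$,

$$C(z)\le(1+\eta/2)\,\zeta(3)\rho'^2+(\ln n)^{2/3}\le\lambda .$$

The resulting intervals of points $z$ are disjoint and lie in $\Lambda$. Their total measure is $\Omega(D/(L\rho))=n^{1-o(1)}$. This exceeds $L^2e^\lambda=L^2n^{1/(1+\eta)}$, a contradiction. ■

In words, a cascade that lasts longer than $D$ reaches few nodes per unit of time. It then has too many chances to die out.

### C. Shortest Paths Use Few Rare Arcs

A rare arc has length about 1, although its weight may be as small as $n^{-3}$. We must check that $\gamma$ gains little from this discount.

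***Lemma 3:*** The expected number of rare arcs on $\gamma$ is $O(nL/Y)$.

*Proof:* Put $W=Y^2L$ and $K=Y^3$. Let $\omega_u$ be $\omega$ without the rare arcs leaving $u$. Write $b$ and $b_u$ for the distances to $t$ in $\omega$ and in $\omega_u$. A rare arc $a=uv$, live or dead, is a *candidate at $u$* if the following hold.

1. It lies on the shortest $s$–$t$ path of $\omega_u\cup\{a\}$.
2. That path has at least $Y^2$ nodes after $u$. Let $Q(a)$ be the first $Y^2$ of them.
3. At most $K$ nodes $y$ satisfy $b_u(v)-W\le b_u(y)\le b_u(v)$.

Rank the candidates at $u$ by increasing length of that path. These notions depend only on $\omega_u$.

Each node $x$ lies in $Q(a)$ for at most $K$ candidates at $u$. Indeed, these candidates have distinct heads $v$, each with $b_u(x)\le b_u(v)\le b_u(x)+W$. Apply Condition 3 to the head with the largest $b_u(v)$.

*Exceptional arcs.* Every rare arc $a=uv$ on $\gamma$ satisfies Condition 1. We discard four groups of such arcs.

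- At most $Y^2$ of them fail Condition 2.
- Suppose $a$ fails Condition 3. We have $b_u(v)=b(v)<b(u)$. If $b_u(y)\le b_u(v)$, the shortest live path from $y$ to $t$ avoids $u$, so $b(y)=b_u(y)$. Thus more than $K$ nodes have $b(y)\in[b(v)-W,b(v)]$. Rare arcs have length at least $1/2$, so each node is counted for at most $2W+1$ rare arcs of $\gamma$. This group has size at most $(2W+1)n/K=O(nL/Y)$.
- Let $N_u=\{y:d(u)\le d(y)\le d(u)+W\}$. By the same count, $O(nL/Y)$ rare arcs of $\gamma$ have $|N_u|>K$.
- Call a candidate *low* if the weights of the candidates ranked after it sum to less than $2/Y$. The weights of the low candidates at $u$ sum to at most $3/Y$. These arcs are determined by $\omega_u$, so the expected number of live low candidates is at most $3n/Y$.

*Remaining arcs.* Let $X$ be the number of remaining rare arcs on $\gamma$, and let $a=uv$ be one of them. At most $K^2$ candidates $a'$ at $u$ have $Q(a')\cap N_u\ne\emptyset$. Their weights sum to at most $K^2Y^{-7}=1/Y$. So the candidates $a'$ ranked after $a$ with $Q(a')\cap N_u=\emptyset$ have weights summing to at least $1/Y$.

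Fix such an $a'$ and a node $x\in Q(a')$. If $d(x)<d(u)$, the shortest path to $x$ would lie in $\omega_u$. Then $x$ could not follow $u$ on a shortest path of $\omega_u\cup\{a'\}$. Since $x\notin N_u$, we conclude that $d(x)>d(u)+W$.

In $\omega\cup\{a'\}$, however, $x$ is at distance at most $d(u)+W$. Its shortest path there must use $a'$. The shortest $s$–$t$ path is still $\gamma$, because every path through $a'$ lies in $\omega_u\cup\{a'\}$, and $a'$ is ranked after $a$.

Call an arc a *branch* of a configuration if it is in the shortest path tree from $s$, leaves the shortest $s$–$t$ path, and has at least $Y^2$ nodes below it. We have shown that $a'$ is a branch of $\omega\cup\{a'\}$. Different branches have disjoint subtrees, so a configuration has at most $n/Y^2$ of them. By independence,

$$\frac{\mathbb EX}{Y}\le\sum_{a'}w_{a'}\Pr\big[a'\text{ is a branch of }\omega\cup\{a'\}\big]=\mathbb E[\text{number of branches of }\omega]\le\frac n{Y^2}.$$

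Hence $\mathbb EX\le n/Y$. ■

### D. From Short Paths to Large Marginal Gains

The next lemma plays the role of the counting bound in [9], for monotone terms and arbitrary weights. It uses the familiar device of taking a union of independent samples [11].

***Lemma 4:*** Let $T_1,T_2,\dots$ be a finite list of sets of independent arcs, with repetitions allowed. Let $q_i$ be the probability that no earlier set is entirely live, given that $T_i$ is. Then $\sum_i\hat w(T_i)\sqrt{q_i}\le1$, where $\hat w(T)=\prod_{a\in T}\hat w_a$.

*Proof:* Define $\hat q_i$ in the same way for the weights $\hat w$. Then $\hat w(T_i)\hat q_i$ is the probability that $T_i$ is the first live set under $\hat w$. These probabilities sum to at most 1.

The union of two independent $\hat w$-samples is a $w$-sample. If the union together with $T_i$ contains no earlier set, the same holds for each sample. Hence $q_i\le\hat q_i^{\,2}$. ■

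Lemma 4 alone would lose a constant factor in the exponent. The fast arcs remove this loss, because they reveal very little about the cascade. Let $\xi$ be the set of live edges of $G$, and let $\omega'$ be the set of live fast arcs.

***Lemma 5:*** If $f(\xi)$ is nonnegative and nonincreasing in $\xi$, then $\big\|\mathbb E[f\mid\omega']\big\|_A\le\|f\|_2$.

*Proof:* We follow the usual scheme for hypercontractive inequalities [12]. First let $f$ depend on one edge, of weight $w$, and normalize so that $\mathbb Ef=1$. Put $g=\mathbb E[f\mid\omega']$. If the edge is not medium, then $g=1$ and the claim is clear.

Otherwise $g=f(1)\le1$ when the fast arc is live, and $g\le1/(1-\tau)$ when it is dead. Moreover,

$$\operatorname{Var}g=\frac{\tau w}{1-\tau w}(1-f(1))^2\le\tau\,\frac{w}{1-w}(1-f(1))^2=\tau\operatorname{Var}f .$$

Since $(1-\tau)^{-A}\le2$, Taylor's theorem gives

$$\mathbb Eg^A\le1+A(A-1)\,\tau\operatorname{Var}f\le1+\tfrac A2\operatorname{Var}f\le(\mathbb Ef^2)^{A/2}.$$

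For several edges, use induction. Taking the conditional expectation in all coordinates but the first preserves nonnegativity and monotonicity in the first. Apply the one-edge bound there. Then exchange the $L^A$ and $L^2$ norms by Minkowski's inequality, and apply the induction hypothesis to each of the two restrictions of $f$. ■

***Lemma 6:*** For large $n$, every iteration of Algorithm 1 increases $p(\mathcal P)$ by at least $e^{-(1+5\eta)D}$.

*Proof:* Let $\mathcal U$ be the event that no path of the current family is live. It is a decreasing event, and $\Pr[\mathcal U,\ s\leadsto t]\ge\varepsilon/2$.

Let $\Gamma$ list, by increasing length, the $s$–$t$ paths of $H$ that have length at most $D$ and at most $n/(\ln n)^{7/4}$ rare arcs. Lemmas 2 and 3 and Markov's inequality give

$$\Pr[\mathcal U,\ \gamma\in\Gamma]\ge\varepsilon/2-o(1). \tag{2}$$

For $T\in\Gamma$, let $T'$ be its fast arcs, $T''$ its other arcs, and $\pi_T$ the underlying path of $G$. The rare arcs of $T$ contribute $o(D)$ to $\ln(1/\hat w(T))$, since each has $\hat w_a\ge n^{-3}/2$. Every other arc has length at least $(1-1/n)\ln(1/w_e)$, where $e$ is its edge. Medium edges have $\ln(1/w_e)>h(c^*)$. With the definition of the slow lengths, these facts give

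$$w(\pi_T)\ge e^{-(1+\eta)D},\qquad \hat w(T'')\ge e^{-2D/B}=e^{-\eta D/4},\qquad |T'|\le\frac{2D}{h(c^*)}. \tag{3}$$

It therefore suffices to find $T\in\Gamma$ with $\Pr[\mathcal U\mid\pi_T\text{ is live}]\ge e^{-4\eta D}$. Suppose there is none. Define

$$g_T=\Pr[\,\xi\cup\pi_T\in\mathcal U\mid\omega'\,].$$

This variable is independent of the arcs of $T$. Lemma 5 gives $\mathbb Eg_T^A\le e^{-2A\eta D}$, and hence $\Pr[g_T>e^{-\eta D}]\le e^{-A\eta D}$. We bound the left side of (2) in two parts.

*Large $g_T$.* Let $q_T$ be as in Lemma 4 for the list $\Gamma$. Then

$$\Pr[\gamma=T,\ g_T>e^{-\eta D}]\le w(T)\min\{q_T,e^{-A\eta D}\}\le w(T)\sqrt{q_T}\,e^{-A\eta D/2}.$$

By (3), $w(T)\le2^{|T'|}\hat w(T')\le2^{|T'|}e^{\eta D/4}\hat w(T)$. By Lemma 4 and the choice of $A$, the sum over $T$ is at most

$$\exp\Big(\Big(\frac{2}{h(c^*)}+\frac\eta4-\frac{A\eta}2\Big)D\Big)=o(1).$$

*Small $g_T$.* Condition on $\omega'$. Apply Lemma 4 to the list of sets $T''$ with $T\in\Gamma$ and $T'\subseteq\omega'$, and call the resulting probabilities $q'_T$. By (3), $\sum_T\sqrt{q'_T}\le e^{\eta D/4}$. Also,

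$$\Pr[\gamma=T,\ \mathcal U\mid\omega']\le\min\{q'_T,g_T\}\le\sqrt{q'_T\,g_T}.$$

The sum over those $T$ with $g_T\le e^{-\eta D}$ is at most $e^{-\eta D/4}=o(1)$.

Together, the two parts contradict (2). ■

***Theorem 2:*** Fix $\varepsilon,p_0\in(0,1)$. Then $\theta_\varepsilon(n)=e^{(1+o(1))D_n}$. The minimum of $p_{\rm path}$ over $n$-node networks with $p\ge p_0$ is $e^{-(1+o(1))D_n}$. Both statements remain true when restricted to symmetric networks.

*Proof:* By Lemma 6, Algorithm 1 returns at most $\exp((1+5\eta)(1+\eta)^2D_n)$ paths. The network of Theorem 1 needs at least $(1-\varepsilon-o(1))e^{\delta(n-1)}$ paths by the union bound, and $\delta n=(1-\eta)D_n$. Since $\eta$ is arbitrary, the first claim follows.

If $p\ge p_0$, then taking $\varepsilon=p_0/2$ gives $p_{\rm path}\ge p_0/(2\theta_{p_0/2}(n))$. Theorem 1 supplies the matching example, which is symmetric. ■

Two features of this result cannot be dropped.

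First, the paths cannot simply be ranked by weight. Join $s$ to $t$ with weight $1/3$. Let the other nodes form a clique of weight-one edges, entered from $s$ by one edge of weight $1/2$ and left to $t$, from another node, by one edge of weight 1. The $(n-4)!$ most probable paths together give $1/2$, while $p=2/3$.

Second, additive error cannot be replaced by relative error when $p$ is arbitrarily small. Take $s=1$, $t=n$, and $w_{ij}=x^{j-i}$ for $i<j$ only. As $x\to0$, the $2^{n-2}$ paths have equal weights and negligible overlaps, so a constant fraction of them is needed.

## VI. The Limit of DAG Reductions

### A. A Network in Which Every DAG Fails

***Theorem 3:*** There are symmetric $n$-node networks with $p=1-o(1)$ in which, for every acyclic subgraph, the weights of all its $s$–$t$ paths sum to $e^{-\Omega(n/\ln n)}$. In particular, $p_{\rm DAG}\le e^{-\Omega(n/\ln n)}$.

*Proof:* Put $\beta=e^{-16}/4$, $k=\lceil8\ln n/\beta\rceil$, and $m=\lfloor(n-2)/k\rfloor$. Form $m$ layers of $k$ nodes. Use weight $16/k$ for each pair within a layer and $\beta/k$ for each pair in consecutive layers. Join $s$ to the whole first layer and $t$ to the whole last layer with weight $1/2$. Leave any remaining nodes isolated.

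A search from $s$ tests at most one direction of each pair. To compute $p$, we may therefore treat the edges as undirected.

If a layer has no live component of more than $k/2$ nodes, some union of its components has between $k/4$ and $3k/4$ nodes. This has probability at most $2^ke^{-3k}\le n^{-2}$. The large components of two consecutive layers fail to be joined with probability at most $e^{-\beta k/4}\le n^{-2}$. Each of $s$ and $t$ misses the adjacent large component with probability at most $2^{-k/2}$. Hence $p=1-o(1)$.

Now fix an acyclic subgraph. Each of its paths is determined by its node set. So the paths that start at a given node and stay in its layer, including the trivial path, have weights summing to at most $(1+16/k)^k\le e^{16}$. The edges from one node to other layers have weights summing to at most $2\beta$.

The $s$–$t$ paths that change layer exactly $j$ times therefore contribute at most $ke^{16}(2\beta e^{16})^j=ke^{16}2^{-j}$. Since $j\ge m-1$, the total is at most $4ke^{16}2^{-m}$. ■

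Each layer is well connected, but any fixed order of its nodes amplifies influence by only a constant factor. The weak links between layers outweigh that factor.

Theorem 3 also covers evaluation by the topological recursion $p(v)=1-\prod_u(1-p(u)w_{uv})$, whose output is at most the sum of the path weights. The DAG evaluation of [1] thus returns an exponentially small estimate here, however many paths are used to build the DAG.

### B. A DAG That Matches the Order of the Exponent

***Theorem 4:*** Fix $p_0\in(0,1)$. Every $n$-node network with $p\ge p_0$ has $p_{\rm DAG}\ge2^{-(1+o(1))n/\log_2n}$.

*Proof:* Round the network. This cannot increase $p_{\rm DAG}$, and it leaves $p\ge p_0/2$. Put $\lambda=\ln n-3\ln\ln n$. Among the nonnegative $s$–$t$ flows $f$ of value $\lambda$, choose one that minimizes the *overload* $\sum_e(f_e-c_e)^+$. After cancelling cycles, its support is a DAG.

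By linear programming duality, the minimum overload is the maximum of

$$\lambda(y_t-y_s)-\sum_{uv\in E}c_{uv}(y_v-y_u)^+$$

over all $y\in\mathbb R^V$ with $y_v-y_u\le1$ on every edge $uv$. This is nonpositive if $y_t\le y_s$. Otherwise it is at most $\int_{y_s}^{y_t}(\lambda-C(x))\,dx$, where $C(x)$ is the capacity of the cut $\{uv:y_u\le x<y_v\}$.

For each offset $x_0$, the cuts at the points of $(x_0+\mathbb Z)\cap[y_s,y_t)$ are edge-disjoint, and each separates $s$ from $t$. If $N$ of them have capacity below $\lambda$, then $p\le(1-e^{-\lambda})^N$. Hence $N\le e^\lambda\ln(2/p_0)$. Integrating over $x_0\in[0,1)$ bounds the overload by $\lambda e^\lambda\ln(2/p_0)=O(n/\ln^2n)$.

On the support of $f$, put $g_e=\min\{f_e,c_e\}$. Let $F_u$ and $F'_u\le F_u$ be the sums of $f$ and $g$ over the edges leaving $u$. Give each edge an independent exponential clock of rate $g_e$, coupled so that an edge that rings by time 1 is live. Each node picks its first outgoing edge to ring, provided this happens by time 1. The picks are independent, and $u$ picks $e$ with probability

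$$(1-e^{-F'_u})\frac{g_e}{F'_u}\ \ge\ \frac{f_e}{F_u}\cdot(1-e^{-F_u})\cdot\frac{g_e}{f_e}.$$

The events that the picks trace different $s$–$t$ paths are disjoint. The factors $f_e/F_u$ define the standard random path of an acyclic flow [13], which uses $e$ with probability $f_e/\lambda$. Summing over paths and applying Jensen's inequality gives

$$\ln p_{\rm DAG}\ge-\frac1\lambda\sum_{u:F_u>0}F_u\,h(F_u)-\frac1\lambda\sum_{e:f_e>0}f_e\ln\frac{f_e}{g_e}.$$

With $z=e^{-x}$, we have $xh(x)=\ln z\,\ln(1-z)\le(\ln2)^2$. So the first sum is at most $(\ln2)^2n$.

For the second sum, $f_e\ln(f_e/g_e)\le(f_e-g_e)(1+\ln(f_e/g_e))$ and $f_e/g_e\le\lambda n^3$. By the overload bound, this sum is $O(n/\ln n)$. Therefore $\ln p_{\rm DAG}\ge-(1+o(1))(\ln2)^2n/\ln n$. ■

## VII. Conclusion

For fixed additive error, the multipath effect requires $\exp((\sqrt{\zeta(3)}+o(1))n/\sqrt{\ln n})$ paths in the worst case, and a line with exponentially decaying friendships is asymptotically extremal. When the influence probability is at least a fixed constant, the best DAG retains $\exp(-\Theta(n/\ln n))$ in the worst case. A constant-error guarantee for polynomially many paths, or for one DAG per target, therefore needs assumptions on the network. The constant in the DAG exponent remains open, as does the number of DAGs needed for a fixed additive error.

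## References

[1] H. Zheng and J. Wu, "Friend recommendation in online social networks: Perspective of social influence maximization," in *ICCCN*, 2017.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *ACM SIGKDD*, 2003.

[3] W. Chen, C. Wang, and Y. Wang, "Scalable influence maximization for prevalent viral marketing in large-scale social networks," in *ACM SIGKDD*, 2010.

[4] W. Chen, Y. Yuan, and L. Zhang, "Scalable influence maximization in social networks under the linear threshold model," in *IEEE ICDM*, 2010.

[5] E. Abbe, S. Kulkarni, and E. J. Lee, "Nonbacktracking bounds on the influence in independent cascade models," arXiv:1706.05295, 2017.

[6] T. B. Brecht and C. J. Colbourn, "Lower bounds on two-terminal network reliability," *Discrete Applied Mathematics*, 1988.

[7] W. Feng and H. Guo, "An FPRAS for two terminal reliability in directed acyclic graphs," arXiv:2310.00938, 2023.

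[8] W. Feng, Y. Fu, and H. Guo, "Approximating two-terminal network reliability," arXiv:2608.02523, 2026.

[9] S. Lovett, K. Wu, and J. Zhang, "Decision list compression by mild random restrictions," in *ACM STOC*, 2020.

[10] M. Wilsher, C. P. Dettmann, and A. Ganesh, "Connectivity in one-dimensional soft random geometric graphs," *Physical Review E*, 2020.

[11] B. Bollobás and A. Thomason, "Threshold functions," *Combinatorica*, 1987.

[12] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
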